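\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Com}{\mathcal C}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Inc}{\mathsf S}
\newcommand{\NN}{\mathsf N}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{A Sharp Increment Law for Vulnerable Mass at Every Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang's componentwise increment law gives the growth of vulnerable mass at almost every perturbation budget, up to constants, under assumed local models of the escape-energy field. This paper proves an increment law at every positive budget without a local model. The decision boundary is any closed set, the perturbation set is any compact convex set containing the origin, and the data have bounded density on a compact $m$-dimensional $C^1$ manifold. After almost every similarity of the data, vulnerable mass is locally the sum of a concave function of the budget and a function of H\"older order $\gamma$, for each $\gamma\le2$ with $\gamma<m/2$. This range is exact. After almost every rigid motion, the increment has an exact linear term at every budget if $m\ge3$, and vulnerable mass is locally semiconcave if $m\ge5$. Both thresholds are optimal. The results extend the differentiability and semiconcavity of parallel volume, due to Kneser and Stach\'o, to singular measures.
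\end{abstract}

\noindent\textbf{Keywords:} adversarial robustness, vulnerable mass, data manifold geometry, parallel sets, Fourier decay

\section{Introduction}

The robustness of a learned model depends on how much perturbation is allowed. As the budget grows, more of the data come within reach of the decision boundary. A measurement at one budget says something about neighboring budgets only if this vulnerable mass grows in a controlled way.

\citet{huang} studies the growth through an escape-energy field $\phi$, the least budget needed to reach the boundary from a point of an $m$-dimensional data manifold. The componentwise increment law of that paper assumes that the manifold splits into components on which $\phi$ rises with a fixed power $\beta_\lambda$ away from $d_\lambda$-dimensional bases. It concludes that, at almost every energy $\delta$, an active component has mass comparable to $t^{(m-d_\lambda)/\beta_\lambda}$ in the shell $\{\delta<\phi\le\delta+t\}$. The constants and the admissible range of $t$ depend on $\delta$. The law is silent on a null set of energies, and this set can contain every jump and every infinite slope of the vulnerable mass.

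For Lebesgue measure much more is known. The volume of the parallel sets of any compact set is locally semiconcave in the radius, and so has one-sided derivatives at every positive radius \citep{kneser,stacho,clv}. The proofs move mass along the rays that join points to their nearest boundary points. Such rays usually leave a data manifold at once, and the conclusion is false there: a flat piece of data parallel to a linear boundary becomes vulnerable all at one budget. We show that this failure comes from exceptional positions of the data, and we determine how much regularity survives in almost every position.

\emph{Contributions and scope.}
The main result, Theorem~\ref{thm:main}, is an increment law that holds simultaneously at all positive energies, for an arbitrary closed decision boundary and an arbitrary compact convex perturbation set containing the origin. Its constant has a second-moment bound independent of the classifier, and the exceptional positions obey a dimension bound. For $m\ge3$ the increment is $\rho(\delta)t+o(t)$ at every $\delta>0$. For $m\ge5$ it is also at most $\rho(\delta)t+Ct^2$, locally uniformly in $\delta$. Corollary~\ref{cor:component} gives the componentwise form, and Theorem~\ref{thm:sharp} shows that the range of orders is exact. These results replace Huang's structural hypotheses by convexity of the budget and generic position. For general gauges and a fixed position we prove a more elementary sharpening: at almost every energy, the exponent in Huang's law equals one and the two bounds become an asymptotic equality.

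\emph{Organization.}
Section~\ref{sec:prelim} collects notation and defines the order of an increment law. Section~\ref{sec:setting} treats almost every energy and introduces placements of the data. Section~\ref{sec:growth} proves the law at every energy, and Section~\ref{sec:sharp} proves its optimality. Section~\ref{sec:learning} discusses learned models and earlier work. Section~\ref{sec:end} states what remains open.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Notation and Frequency Decomposition}

Throughout, $n\ge2$. The open Euclidean ball is $\mathbb B_r(z)$, Hausdorff measure is $\mathcal H^m$, and $\nu\lfloor_S$ and $T_\#\nu$ denote restriction and pushforward. The Fourier transform is $\widehat\nu(\xi)=\int e^{-iz\cdot\xi}\,d\nu(z)$. On a compact interval, $[F]_\gamma$ is the H\"older seminorm of order $\gamma\in(0,1]$. It satisfies
\begin{equation}\label{eq:interp}
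[F]_\gamma\le2\|F\|_\infty^{1-\gamma}[F]_1^\gamma .
\end{equation}

Fix a real Schwartz function $\Theta$ with $\widehat\Theta=1$ on $\{|\xi|\le1\}$ and $\widehat\Theta=0$ on $\{|\xi|\ge2\}$. Set
\[
\Theta_j(z):=2^{jn}\Theta(2^jz),\qquad
\varphi_0:=\Theta_0,\qquad
\varphi_j:=\Theta_j-\Theta_{j-1}\quad(j\ge1).
\]
Then $\varphi_j*\Theta_{j+1}=\varphi_j$, and $1+|\xi|\asymp2^j$ on the support of $\widehat\varphi_j$. The functions $\varphi_j$ and $\Theta_{j+1}$ are bounded in absolute value by a constant multiple of
\[
\omega_j(z):=2^{jn}(1+2^j|z|)^{-n-1}.
\]
If a positive measure $\tau$ satisfies $\tau(\mathbb B_r(z))\le Cr^d$ for all $z$ and $r\le1$, summation over a grid of side $2^{-j}$ gives
\begin{equation}\label{eq:kernel}
\|\omega_j*\tau\|_\infty\le C'2^{j(n-d)}.
\end{equation}
By Frostman's lemma, every Borel set of Hausdorff dimension greater than $d>0$ carries a probability measure with this growth \citep[Thm.~2.7]{mattilabook}.

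\subsection{Increment Laws of a Given Order}

\begin{definition}[Order of an increment law]
\label{def:order}
Let $F$ be a real function on a compact interval $I$. For $0<\gamma\le1$, set $\Inc_\gamma(F;I):=[F]_\gamma$. For $1<\gamma\le2$, set
\[
\Inc_\gamma(F;I):=\inf\Bigl\{[A]_{\gamma-1}:\ A\in C(I),\ \ \delta\mapsto F(\delta)-\int_{\min I}^\delta A\ \text{ is concave on }I\Bigr\}.
\]
A function on $(0,\infty)$ obeys the increment law of order $\gamma$ if $\Inc_\gamma(F;I)<\infty$ for every compact interval $I\subset(0,\infty)$.
\end{definition}

Order one is local Lipschitz continuity, and order two is local semiconcavity. Each order implies all lower orders, because a concave function is locally Lipschitz in the interior of its domain.

\begin{lemma}[Basic properties]
\label{lem:basic}
Let $0<\gamma\le2$.
\begin{enumerate}
\item[\textnormal{(i)}] If $F_k\to F$ pointwise on $I$, then $\Inc_\gamma(F;I)\le\liminf_k\Inc_\gamma(F_k;I)$.
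\item[\textnormal{(ii)}] If $[\delta-t,\delta+t]\subset I$, then $F(\delta+t)-2F(\delta)+F(\delta-t)\le2\Inc_\gamma(F;I)t^\gamma$.
\item[\textnormal{(iii)}] If $F$ obeys the law of order $\gamma>1$, it has finite one-sided derivatives $F'_+\le F'_-$ everywhere. They agree outside a countable set, and
\[
F(\delta+t)-F(\delta)\le F'_+(\delta)\,t+\Inc_\gamma(F;I)\,t^\gamma
\qquad\text{whenever }[\delta,\delta+t]\subset I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\gamma\le1$, (i) and (ii) are immediate. Let $\gamma>1$. For (i), suppose the lower limit is finite and pass to a subsequence attaining it. Choose nearly optimal $A_k$, and subtract constants so that $A_k(\min I)=0$. By the Arzel\`a--Ascoli theorem a further subsequence converges uniformly. The H\"older bound and concavity pass to the limit.

For (ii) and (iii), write $F=G+\int A$ with $G$ concave. The function $G$ has nonpositive second differences, has the stated derivative properties in the interior of $I$, and lies below its tangent lines. The function $\int A$ is $C^1$. Its second difference and its first-order Taylor remainder are at most $[A]_{\gamma-1}t^\gamma$. Take the infimum over $A$.
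\end{proof}

\section{Reference Setting and Placement}
\label{sec:setting}

\subsection{The Almost-Everywhere Regime}

Let $\M\subset\R^n$ be a compact embedded $C^1$ submanifold of dimension $1\le m<n$, carrying a finite Borel measure $\mu$. For a Borel escape-energy field $\phi:\M\to[0,\infty]$ and a Borel set $\Com\subset\M$, write
\[
\Th_{\delta,t}:=\{\delta<\phi\le\delta+t\},\qquad
\Delta_{\delta,\Com}(t):=\mu(\Th_{\delta,t}\cap\Com).
\]
Under a transverse rise hypothesis, \citet[Sec.~4.2]{huang} considers countably many components $\Com_\lambda$ with exponents $\gamma_\lambda=(m-d_\lambda)/\beta_\lambda$. A component is active at $\delta$ if $\Delta_{\delta,\Com_\lambda}(t)>0$ for all $t>0$. The componentwise increment law states that, for a.e.\ $\delta$, every active component satisfies $\Delta_{\delta,\Com_\lambda}(t)\asymp t^{\gamma_\lambda}$ as $t\downarrow0$. A density argument identifies these exponents.

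\begin{proposition}[Collapse of exponents]
\label{prop:collapse}
Let $\rho_\Com$ be the density of the absolutely continuous part of $\phi_\#(\mu\lfloor_\Com)$ on $(0,\infty)$. Then
\[
\Delta_{\delta,\Com}(t)=\rho_\Com(\delta)\,t+o(t)\qquad\text{for a.e.\ }\delta>0.
\]
For each positive $\gamma\ne1$, the energies at which $\Delta_{\delta,\Com}(t)\asymp t^\gamma$ form a null set.
\end{proposition}

\begin{proof}
The expansion is Lebesgue's differentiation theorem for monotone functions. It excludes $\gamma<1$ almost everywhere. Let $\gamma>1$, and for $q\in\mathbb N$ set
\[
E_q:=\{\delta>0:\ q^{-1}t^\gamma\le\Delta_{\delta,\Com}(t)\le qt^\gamma\text{ for }0<t<1/q\}.
\]
This set is Borel, since rational $t$ suffice. Suppose that $\delta\in E_q$ is a density point, and fix $k\in\mathbb N$. For small $t$, each interval $(\delta+(i-1)t/k,\delta+it/k]$ with $1\le i\le k$ contains a point $\delta_i\in E_q$. With $\delta_0:=\delta$, the intervals $(\delta_i,\delta_i+2t/k]$ cover $(\delta,\delta+t]$. Hence
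\[
q^{-1}t^\gamma\le(k+1)\,q\,(2t/k)^\gamma,
\]
which is false for large $k$. Thus every $E_q$ is null.
\end{proof}

At almost every energy, therefore, each active component in Huang's law has $\gamma_\lambda=1$ and an exact positive coefficient. Any other power occurs inside the null set that the law leaves out. Control of that set requires information about how $\phi$ arises.

\subsection{Convex Budgets and Placements}

Let $K\subset\R^n$ be a nonempty closed set, the decision boundary. Let $B\subset\R^n$ be compact and convex with $0\in B$, and allow the perturbations $-\delta B$ at budget $\delta$. The escape energy of an ambient point is
\[
\Phi(z):=\inf\{\delta\ge0:\ z\in K+\delta B\}\in[0,\infty],
\qquad\text{so that}\qquad
\{\Phi\le\delta\}=K+\delta B.
\]
If $B$ is the unit ball of a norm, $\Phi|_\M$ is Huang's field for that norm with all paths admissible. Restricting the paths to a subspace or a closed convex cone of directions gives a smaller convex set $B$. We therefore allow $B$ to be asymmetric or to have empty interior. In the latter case $\Phi$ may be discontinuous.

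\begin{definition}[Placement]
A placement is a pair $g=(R,v)$, where $R$ is an $n\times n$ matrix and $v\in\R^n$. It acts by $gx=Rx+v$. The placed measure, the escape-energy field, and the vulnerable mass are
\[
\mu_g:=g_\#\mu,\qquad \phi_g:=\Phi\circ g,\qquad
F_g(\delta):=\mu\{\phi_g\le\delta\}=\mu_g(K+\delta B).
\]
\end{definition}

Fix a compactly supported probability measure $\mathbb P$ on matrices, and measure placements by $dg:=d\mathbb P(R)\,dv$. For \emph{rigid motions}, $\mathbb P$ is Haar measure on $SO(n)$. For \emph{similarities}, $R=\lambda O$, with $O$ Haar distributed and $\lambda$ independent and uniform on $[1/2,2]$. The main theorem uses the data only through the following condition, which does not require a manifold.

\begin{assumption}[Averaged Fourier decay]
\label{ass:decay}
The measure $\mu$ is finite, positive, and compactly supported. For some $s\in(0,n]$ and $C_\mu<\infty$,
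\[
\int|\widehat\mu(R^{\mathsf T}\xi)|^2\,d\mathbb P(R)\le C_\mu(1+|\xi|)^{-s}
\qquad\text{for all }\xi\in\R^n .
\]
\end{assumption}

Known estimates verify this condition from the dimension of the data alone.

\begin{lemma}[Decay exponents]
\label{lem:decay}
Let $0<m<n$ be real, and let $\mu$ be a compactly supported measure with $\mu(\mathbb B_r(z))\le Cr^m$ for all $z$ and $r$. For similarities, Assumption~\ref{ass:decay} holds with $s=m$. For rigid motions, it holds for every positive $s<s_*$, where
\[
s_*:=\begin{cases}\min\{m,(n-1)/2\},& m\le n/2,\\ m-m/n,& m>n/2.\end{cases}
\]
\end{lemma}

\begin{proof}
It suffices to consider $r=|\xi|\ge1$. For similarities, $R^{\mathsf T}\xi$ has density at most $Cr^{-n}$ and norm at most $2r$. The average is therefore bounded by
\[
Cr^{-n}\int e^{-|\eta|^2/r^2}|\widehat\mu(\eta)|^2\,d\eta
=C'\iint e^{-r^2|x-y|^2/4}\,d\mu(x)\,d\mu(y)\le C''r^{-m}.
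\]

For rigid motions, the average is the mean of $|\widehat\mu|^2$ over the sphere of radius $r$. The Fourier transform of the unit sphere is $O(|\eta|^{-s})$ for $0<s\le(n-1)/2$. As in \citet{mattila87}, the mean is thus at most $Cr^{-s}\iint|x-y|^{-s}\,d\mu\,d\mu$, and the integral is finite for $s<m$. For $n/2<m<n$, \citet[Thm.~2.8]{duzhang} prove that, under the stated ball condition, the mean is $O(r^{-s})$ for every $s<(n-1)m/n$.
\end{proof}

The lemma applies whenever $\mu$ has bounded density with respect to $\mathcal H^m\lfloor_\M$. For integer $m$, one has $s_*=m$ if $n\ge2m+1$, and $s_*=m-m/n>m-1$ otherwise. In particular,
\begin{equation}\label{eq:thresholds}
s_*>2\quad\text{if }m\ge3,\qquad s_*>4\quad\text{if }m\ge5 .
\end{equation}

\section{Shell Growth at Every Energy}
\label{sec:growth}

The proof splits $\mu_g$ into smooth frequency pieces. At frequency $2^j$, averaging over placements gains a factor $2^{-js/2}$, while each derivative in the energy costs a factor $2^j$. The second derivative also contains a singular term. That term has a favorable sign once the pieces are summed, and it produces the concave part of the law.

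\subsection{Ray Geometry}

Call $(K,B)$ a \emph{finite model} if $K$ is finite and $0\in\operatorname{int}B$. In this subsection and the next, fix a finite model, an interval $[a,b]\subset(0,\infty)$, and a cutoff $\chi\in C_c^\infty(\R^n)$ with $0\le\chi\le1$. Constants may depend on $n,a,b,\chi,s,C_\mu$, and an upper bound for $\max_{z\in B}|z|$. They depend neither on $K$ nor on the inradius of $B$.

For $\psi\in C^\infty(\R^n)$, set
\[
F_\psi(\delta):=\int_{\{\Phi\le\delta\}}\chi\psi\,dz,\qquad\delta\in[a,b].
\]
An \emph{elementary term of weight} $|\alpha|+e/2$ is an expression
\[
\int_{\{\Phi\le\delta\}}\partial^\alpha\psi\,d\nu .
\]
Here $|\alpha|\le2$, $e\in\{0,1\}$, and $\nu$ is a signed measure on $\supp\chi$, independent of $\psi$ and $\delta$, with $|\nu|(\mathbb B_r(z))\le Cr^{n-e}$ for all $z$ and $r\le1$.

\begin{proposition}[Ray representation]
\label{prop:ray}
Each $F_\psi$ is Lipschitz. There is a linear map $\psi\mapsto A_\psi$ into the Lipschitz functions on $[a,b]$ with the following properties.
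\begin{enumerate}
\item[\textnormal{(i)}] If $\psi\ge0$, then $F_\psi(\delta)-\int_a^\delta A_\psi$ is concave.
\item[\textnormal{(ii)}] Both $A_\psi$ and, almost everywhere, $F_\psi'$ are sums of at most $C$ elementary terms of weight at most $1$.
\item[\textnormal{(iii)}] Almost everywhere, $A_\psi'$ is a sum of at most $C$ elementary terms of weight at most $2$, each multiplied by $1$ or $(n-1)/\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N$ be the Minkowski functional of $B$, and enumerate $K$ as $y_1,\dots,y_q$. Then $\Phi(z)=\min_iN(z-y_i)$. Let $D_i$ be the set of points whose least minimizing index is $i$. If $z\in D_i$ and $z'$ lies on the segment $[y_i,z]$, then $N(z-y_i)=N(z-z')+N(z'-y_i)$. Subadditivity gives, for every $l$,
\[
N(z'-y_l)-N(z'-y_i)\ge N(z-y_l)-N(z-y_i).
\]
Hence $z'\in D_i$, and $D_i$ is star-shaped about $y_i$.

In polar coordinates $z=r\theta$ with $\theta\in\partial B$, Lebesgue measure is $r^{n-1}dr$ times a finite measure on $\partial B$. Let $\sigma$ be the product of counting measure on $K$ with this measure. Define the Borel function
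\[
\ell(y_i,\theta):=\sup\{r\ge0:\ y_i+r\theta\in D_i\}\in(0,\infty].
\]
The points $z=y+r\theta$ with $0<r<\ell(y,\theta)$ cover almost all of $\R^n$ exactly once, and $dz=r^{n-1}dr\,d\sigma$. At such a point $\Phi(z)=r$, and we set $V(z):=\theta$. By continuity, $\Phi(y+\ell\theta)=\ell$ when $\ell<\infty$.

For a bounded Borel function $h$ on $\partial B$ and $f\in C_c^\infty(\R^n)$, these coordinates give
\begin{equation}\label{eq:polar}
\int_{\{\Phi\le\delta\}}h(V)f\,dz=\int_0^\delta L_{h,f}(r)\,dr,
\qquad
L_{h,f}(r):=r^{n-1}\int_{\{\ell>r\}}h(\theta)f(y+r\theta)\,d\sigma .
\end{equation}
Choose a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,a/2]$ and to $1$ on $[a,\infty)$. Set $\zeta_1(r):=\zeta'(r)+(n-1)\zeta(r)/r$, a bounded function. Let $\kappa_h$ be the pushforward of
\[
h(\theta)\,\zeta(\ell)\,\ell^{n-1}\mathbf 1_{\{\ell\le b\}}\,d\sigma
\]
under the endpoint map $(y,\theta)\mapsto y+\ell\theta$. Apply the fundamental theorem of calculus to $\zeta(r)r^{n-1}f(y+r\theta)$ on $[0,\min\{\ell,\delta\}]$, and integrate against $h\,d\sigma$. For $\delta\in[a,b]$, the result is
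\begin{equation}\label{eq:flux}
L_{h,f}(\delta)=\int_{\{\Phi\le\delta\}}h(V)\bigl(\zeta(\Phi)\,V\cdot\nabla f+\zeta_1(\Phi)f\bigr)\,dz-\int_{\{\Phi\le\delta\}}f\,d\kappa_h .
\end{equation}

Take $h=1$, $\delta=b$, and $f\ge0$. The left side is nonnegative, so
\[
\int f\,d\kappa_1\le C\bigl(\|\nabla f\|_1+\|f\|_1\bigr).
\]
Testing with a bump function at scale $r\le1$ gives $\kappa_1(\mathbb B_r(z))\le Cr^{n-1}$. Also $\kappa_1\ge0$ and $|\kappa_h|\le\|h\|_\infty\kappa_1$.

Now define
\[
A_\psi(\delta):=\int_{\{\Phi\le\delta\}}\bigl(\zeta(\Phi)\,V\cdot\nabla(\chi\psi)+\zeta_1(\Phi)\chi\psi\bigr)\,dz .
\]
The ray coordinates show that $F_\psi$ and $A_\psi$ are Lipschitz. Together with \eqref{eq:polar} and \eqref{eq:flux}, they give, for a.e.\ $\delta\in[a,b]$,
\begin{align}
F_\psi'(\delta)&=A_\psi(\delta)-\int_{\{\Phi\le\delta\}}\chi\psi\,d\kappa_1,\label{eq:first}\\
A_\psi'(\delta)&=\sum_{l=1}^nL_{\theta_l,\,\partial_l(\chi\psi)}(\delta)+\frac{n-1}{\delta}L_{1,\chi\psi}(\delta),\label{eq:second}
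\end{align}
where $\theta_l$ is the $l$-th coordinate function on $\partial B$. For $\psi\ge0$, the integral in \eqref{eq:first} is nondecreasing in $\delta$. This proves (i).

Expand the derivatives of $\chi\psi$ by the product rule. In \eqref{eq:first}, the terms with bounded densities contain at most one derivative of $\psi$, and the endpoint term contains none. Their weights are at most $1$ and $1/2$. After \eqref{eq:flux} is inserted in \eqref{eq:second}, the corresponding weights are at most $2$ and $3/2$. This proves (ii) and (iii).
\end{proof}

The direction field $V$ may oscillate arbitrarily from one ray to the next. It is constant along each ray, which is why the same identity can be used twice without differentiating it.

\subsection{A Maximal Estimate on the Energy Axis}

Write $\psi_{j,g}:=\mu_g*\varphi_j$. A bound at each fixed energy would leave a different exceptional set of placements for every $\delta$. The next lemma puts the supremum over $\delta$ inside the integral, using the dyadic argument of \citet{rademacher} and \citet{menshov}.

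\begin{lemma}[Maximal estimate]
\label{lem:max}
Under Assumption~\ref{ass:decay}, every elementary term satisfies
\[
\int\sup_{\delta\in\R}\Bigl|\int_{\{\Phi\le\delta\}}\partial^\alpha\psi_{j,g}\,d\nu\Bigr|^2dg
\le C(j+1)^2\,2^{j(2|\alpha|+e-s)} .
\]
\end{lemma}

\begin{proof}
After division by a constant, assume $|\nu|(\R^n)\le1$. Let $\eta:=\Phi_\#|\nu|$. For a Borel set $S\subset\R$, put
\[
\nu_S:=\nu\lfloor_{\Phi^{-1}(S)},\qquad T_S(g):=\int\partial^\alpha\psi_{j,g}\,d\nu_S .
\]
Each $T_S$ is continuous, so the supremum in the statement is measurable. Since $\psi_{j,(R,v)}(z)=\psi_{j,(R,0)}(z-v)$, Plancherel's theorem in $v$ and Assumption~\ref{ass:decay} give
\[
\int|T_S|^2dg
=(2\pi)^{-n}\iint|\xi^\alpha|^2\,|\widehat\varphi_j(\xi)|^2\,|\widehat\mu(R^{\mathsf T}\xi)|^2\,|\widehat{\nu_S}(\xi)|^2\,d\xi\,d\mathbb P
\le C2^{j(2|\alpha|-s)}\|\varphi_j*\nu_S\|_2^2 .
\]
We have $\|\varphi_j*\nu_S\|_1\le C\eta(S)$, and \eqref{eq:kernel} gives $\|\varphi_j*\nu_S\|_\infty\le C2^{je}$. Hence
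\begin{equation}\label{eq:block}
\int|T_S|^2dg\le C2^{j(2|\alpha|+e-s)}\eta(S).
\end{equation}

Set $J:=nj+1$. Cut $\R$ at those of the quantiles
\[
\inf\{c:\ \eta((-\infty,c])\ge i2^{-J}\},\qquad1\le i<2^J,
\]
that are finite. The cut points and the complementary open intervals form an ordered partition into at most $2^{J+1}$ cells. Every open cell has $\eta$-mass at most $2^{-J}$. Add empty cells to reach exactly $2^{J+1}$, and group consecutive cells into dyadic blocks. There are $J+2$ generations of blocks, and each generation partitions $\R$.

A half-line $(-\infty,\delta]$ is a disjoint union of at most $J+2$ blocks and a subset of one open cell. The Cauchy--Schwarz inequality therefore gives
\[
\sup_\delta|T_{(-\infty,\delta]}(g)|^2
\le2(J+2)\sum_{\text{blocks }S}|T_S(g)|^2+2\cdot2^{-J}\int|\partial^\alpha\psi_{j,g}|^2\,d|\nu| .
\]
By \eqref{eq:block}, the first term has integral at most $C(J+2)^22^{j(2|\alpha|+e-s)}$. By Tonelli's and Plancherel's theorems, the second has integral at most
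\[
2\cdot2^{-J}\int\|\partial^\alpha\psi_{j,(R,0)}\|_2^2\,d\mathbb P
\le C2^{-J}2^{j(n+2|\alpha|-s)}\le C2^{j(2|\alpha|-s)} .
\qedhere
\]
\end{proof}

It is convenient to collect the four quantities of interest in one seminorm,
\[
\NN_j(\psi):=\|F_\psi\|_\infty+2^{-j}\bigl([F_\psi]_1+\|A_\psi\|_\infty\bigr)+2^{-2j}[A_\psi]_1 ,
\]
with all norms taken on $[a,b]$. Proposition~\ref{prop:ray} gives $\NN_j(\psi)\le C\|\psi\|_{C^2(\supp\chi)}$. Thus $M_j(g):=\NN_j(\psi_{j,g})$ is continuous. Since $F_\psi$ is an elementary term of weight zero, Proposition~\ref{prop:ray} and Lemma~\ref{lem:max} give
\begin{equation}\label{eq:Mj}
\|M_j\|_{L^2(dg)}\le C(j+1)2^{-js/2}.
\end{equation}

\subsection{Mass Increment}

The estimates above are uniform over finite models. They can therefore be summed over frequencies and then passed to an arbitrary boundary.

\begin{theorem}[Increment law at every energy]
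\label{thm:main}
Suppose that Assumption~\ref{ass:decay} holds, and let $0<\gamma\le2$ with $\gamma<s/2$. Let $K$ be nonempty and closed, and let $B$ be compact and convex with $0\in B$. Then $F_g$ obeys the increment law of order $\gamma$ for almost every placement $g$. More precisely:
\begin{enumerate}
\item[\textnormal{(i)}] For every compact interval $I\subset(0,\infty)$ and every $\varrho>0$, there is a Borel function $H$ such that
\[
\Inc_\gamma(F_g;I)\le H(g)\quad\text{whenever }|v|\le\varrho,
\qquad
\int H^2\,dg\le C .
\]
The constant $C$ depends only on $n,s,\gamma,\mu,\mathbb P,I,\varrho$, and an upper bound for $\max_{z\in B}|z|$.
\item[\textnormal{(ii)}] For $\mathbb P$-a.e.\ $R$, the translations $v$ for which $F_{(R,v)}$ fails the law of order $\gamma$ form a set of Hausdorff dimension at most $n-s+2\gamma$.
\item[\textnormal{(iii)}] If $s>2$, there is a countable set $\mathcal E$, depending only on $(K,B)$, such that for almost every $g$ the function $F_g$ is differentiable at every point of $(0,\infty)\setminus\mathcal E$.
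\end{enumerate}
\end{theorem}

\begin{proof}
Choose $0<a<b$ with $I\subset(a,b)$. Choose $\chi$ equal to $1$ on the support of every $\mu_g$ with $R\in\supp\mathbb P$ and $|v|\le\varrho$. Only matrices in $\supp\mathbb P$ need to be considered.

\emph{Finite models.}
Let $(K,B)$ be a finite model, and define
\[
M_j^*(R,v):=\int\omega_j(y)\,M_j(R,v+y)\,dy,\qquad
H(g):=C_0\sum_{j\ge0}2^{j\gamma}M_j^*(g),
\]
where $C_0$ is a sufficiently large constant. By Minkowski's inequality, \eqref{eq:Mj}, and $\gamma<s/2$, we have $\|H\|_{L^2(dg)}\le C$.

The concavity in Proposition~\ref{prop:ray} requires a nonnegative approximation of $\mu_g$. Fix a Schwartz function $\vartheta\ge0$ with integral one whose Fourier transform is supported in the unit ball. Put $\vartheta_i(z):=2^{in}\vartheta(2^iz)$. Since $\Theta_i*\vartheta_i=\vartheta_i$,
\begin{equation}\label{eq:sum}
0\le\mu_g*\vartheta_i=\sum_{j\le i}\psi_{j,g}*\vartheta_i .
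\end{equation}
For $j\le i$, the kernel $k_{ij}:=\Theta_{j+1}*\vartheta_i$ satisfies $|k_{ij}|\le C\omega_j$, because $\omega_j(z-y)\le\omega_j(z)(1+2^i|y|)^{n+1}$. Moreover,
\[
\psi_{j,g}*\vartheta_i=\psi_{j,g}*k_{ij}=\int k_{ij}(y)\,\psi_{j,(R,v+y)}\,dy .
\]
As $\NN_j$ is a seminorm controlled by the $C^2$ norm, it follows that
\begin{equation}\label{eq:mollified}
\NN_j(\psi_{j,g}*\vartheta_i)\le CM_j^*(g)\qquad(j\le i).
\end{equation}

By \eqref{eq:interp}, the quantity $2\cdot2^{j\gamma}\NN_j(\psi)$ bounds $[F_\psi]_\gamma$ when $\gamma\le1$, and bounds $[A_\psi]_{\gamma-1}$ when $\gamma>1$. Apply this to each term of \eqref{eq:sum}. When $\gamma>1$, also apply Proposition~\ref{prop:ray}(i) to the whole sum. In both cases,
\begin{equation}\label{eq:approx}
\Inc_\gamma(F_{\mu_g*\vartheta_i};I)\le H(g)\qquad\text{for all }i.
\end{equation}

Suppose that $H(g)<\infty$ and $|v|\le\varrho$. For each $j$, the functions $F_{\psi_{j,g}*\vartheta_i}$ converge uniformly to $F_{\psi_{j,g}}$ as $i\to\infty$, and \eqref{eq:mollified} supplies a summable bound. Hence $F_{\mu_g*\vartheta_i}$ converges uniformly on $[a,b]$ to the continuous function $\sum_jF_{\psi_{j,g}}$. On the other hand, $\mu_g*\vartheta_i\to\mu_g$ weakly and $\Phi$ is continuous. The limit therefore equals $F_g(\delta)$ whenever $\mu_g\{\Phi=\delta\}=0$, which holds outside a countable set. Right continuity of $F_g$ gives
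\begin{equation}\label{eq:series}
F_g=\sum_{j\ge0}F_{\psi_{j,g}}\qquad\text{on }I.
\end{equation}
Now \eqref{eq:approx} and Lemma~\ref{lem:basic}(i) prove (i) for finite models.

\emph{General models.}
For large $k$, let $B_k:=B+\overline{\mathbb B}_{1/k}(0)$, and let $K_k$ be a finite $k^{-2}$-dense subset of $K\cap\overline{\mathbb B}_k(0)$. Fix $\delta>0$. A point of $K+\delta B$ belongs to $K_k+\delta B_k$ for all large $k$, because $k^{-2}\le\delta/k$ eventually. A point outside the closed set $K+\delta B$ lies outside $K_k+\delta B_k$ for all large $k$. Thus
\begin{equation}\label{eq:indicator}
\mathbf 1_{K_k+\delta B_k}\longrightarrow\mathbf 1_{K+\delta B}\qquad\text{everywhere}.
\end{equation}
Mark the objects of the finite model $(K_k,B_k)$ by a superscript $k$. Then $F_g^k(\delta)\to F_g(\delta)$ for every $g$ and every $\delta>0$. By Lemma~\ref{lem:basic}(i) and Fatou's lemma, $H:=\liminf_kH^k$ satisfies (i). Countably many choices of $I$ and $\varrho$ give the law for almost every $g$.

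\emph{Exceptional translations.}
Set
\[
Q_k(R):=\sum_{j\ge0}(j+1)^{-4}\,2^{js}\,\|M_j^k(R,\cdot)\|_2^2 .
\]
By \eqref{eq:Mj} and Fatou's lemma, $\liminf_kQ_k(R)<\infty$ for $\mathbb P$-a.e.\ $R$. Fix such an $R$. Suppose that the Borel set $\{v:H(R,v)=\infty\}$ has dimension greater than some $d>n-s+2\gamma$. Let $\tau$ be a Frostman probability measure of exponent $d$ carried by this set. The Cauchy--Schwarz inequality and \eqref{eq:kernel} give
\[
\int(M_j^k)^*(R,v)^2\,d\tau(v)\le C2^{j(n-d)}\|M_j^k(R,\cdot)\|_2^2 .
\]
Consequently,
\[
\|H^k(R,\cdot)\|_{L^2(\tau)}\le CQ_k(R)^{1/2}\sum_{j\ge0}(j+1)^2\,2^{j(n-s+2\gamma-d)/2}.
\]
The series converges. By Fatou's lemma, $H(R,\cdot)$ is finite $\tau$-almost everywhere, a contradiction. A countable union over $I$ and $\varrho$ proves (ii).

\emph{Energies of nondifferentiability.}
For $f\in C_c^\infty(\R^n)$, write $G_f(\delta):=\int_{K+\delta B}f\,dz$. If $f\ge0$, apply Proposition~\ref{prop:ray} with a cutoff equal to one on $\supp f$. It bounds $\Inc_2(G_f^k;I)$ uniformly in $k$. By \eqref{eq:indicator}, $G_f$ obeys the law of order two.

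Choose nonnegative $f_q\in C_c^\infty(\R^n)$ equal to one on $\mathbb B_q(0)$, for $q\in\mathbb N$. Let $\mathcal E$ be the countable set of energies at which some $G_{f_q}$ is not differentiable. For any real $f\in C_c^\infty(\R^n)$, there are $c$ and $q$ with $cf_q\pm f\ge0$. At $\delta\notin\mathcal E$, the derivative jumps of $G_{cf_q+f}$ and $G_{cf_q-f}$ are nonpositive and sum to zero. Both vanish, so $G_f$ is differentiable at $\delta$.

Let $s>2$ and $f_{i,g}:=\chi\cdot(\mu_g*\Theta_i)$. Apply \eqref{eq:series} to each finite model and let $k\to\infty$. For almost every $g$ with $|v|\le\varrho$, on $I$,
\[
[F_g-G_{f_{i,g}}]_1\le Z_i(g):=\liminf_k\sum_{j>i}2^jM_j^k(g).
\]
By \eqref{eq:Mj}, $\|Z_i\|_{L^2(dg)}\le C(i+1)2^{i(1-s/2)}$. These norms are summable, so $Z_i\to0$ almost everywhere. Differentiability at a fixed interior point is preserved by convergence in the Lipschitz seminorm. Countably many choices of $I$ and $\varrho$ prove (iii).
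\end{proof}

Theorem~\ref{thm:main} removes one null set of placements and then holds on the whole positive energy axis. If $K$ is compact, the last step shows that $\mathcal E$ is exactly the set where the ambient volume of $K+\delta B$ is not differentiable. For $s>2$, generically placed data thus create no corners beyond those already present for Lebesgue measure.

We now return to the manifold and resolve the increment by component. In the next statement, $\Th_{\delta,t}$ and $\Delta_{\delta,\Com}$ refer to the field $\phi_g$, and the constants may depend on $g$.

\begin{corollary}[Componentwise law at every energy]
\label{cor:component}
Let $3\le m<n$, and let $\mu$ have bounded density with respect to $\mathcal H^m\lfloor_\M$. Let $(K,B)$ be as in Theorem~\ref{thm:main}. Fix $1<\gamma\le2$ with $\gamma<s_*/2$; such a $\gamma$ exists, and $\gamma=2$ is allowed if $m\ge5$. For almost every rigid motion $g$, the following statements hold.
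\begin{enumerate}
\item[\textnormal{(i)}] For every $\delta>0$, the measures $t^{-1}\mu\lfloor_{\Th_{\delta,t}}$ converge weakly, as $t\downarrow0$, to a finite measure $\pi_\delta$ on $\M$. For every Borel set $\Com$ whose boundary in $\M$ is $\pi_\delta$-null,
\[
\Delta_{\delta,\Com}(t)=\pi_\delta(\Com)\,t+o(t).
\]
\item[\textnormal{(ii)}] For every compact interval $I\subset(0,\infty)$, there are constants $C,C'$ such that
\[
\Delta_{\delta,\Com}(t)\le\pi_\delta(\M)\,t+Ct^\gamma\le C't
\]
for all Borel sets $\Com$ and all $[\delta,\delta+t]\subset I$.
\item[\textnormal{(iii)}] Let $U\subset\M$ be open and connected. Suppose that on $U$ the field $\phi_g$ is finite and locally Lipschitz, and the density of $\mu$ is locally bounded away from zero. For every compact interval $I\subset(\inf_U\phi_g,\sup_U\phi_g)$,
\[
\Delta_{\delta,U}(t)\asymp t\qquad\text{uniformly for }[\delta,\delta+t]\subset I.
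\]
\end{enumerate}
The same holds for almost every similarity, with $m$ in place of $s_*$.
\end{corollary}

\begin{proof}
The claims about $\gamma$ follow from \eqref{eq:thresholds}. Choose a countable family of nonnegative continuous functions on $\M$ that contains $1$ and has dense linear span. For each member $f$, the measure $f\mu$ has bounded density. By Lemma~\ref{lem:decay} and Theorem~\ref{thm:main}, for almost every $g$ all the functions
\[
\delta\longmapsto\int_{\{\phi_g\le\delta\}}f\,d\mu
\]
obey the law of order $\gamma$. Fix such a $g$.

These functions have finite right derivatives at every $\delta>0$. Hence the measures $t^{-1}\mu\lfloor_{\Th_{\delta,t}}$ have bounded mass as $t\downarrow0$ and converge on a dense subspace of $C(\M)$. They converge weakly, and the portmanteau theorem gives (i). Since $\pi_\delta(\M)=(F_g)'_+(\delta)$, part (ii) follows from Lemma~\ref{lem:basic}(iii) and the local Lipschitz continuity of $F_g$.

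It remains to prove the lower bound in (iii). By connectedness, there is a finite chain of open sets $O_0,\dots,O_q$, compactly contained in $U$, with the following properties. Each is bi-Lipschitz equivalent to a Euclidean ball, consecutive sets intersect, $\phi_g<\min I$ on $O_0$, and $\phi_g>\max I$ on $O_q$. Let $u:=\min\{t,\max\{\phi_g-\delta,0\}\}$, and let $u_i$ be its $\mathcal H^m$-mean on $O_i$. The gradient of $u$ is bounded on the chain, uniformly in $\delta$ and $t$, and vanishes almost everywhere outside $\Th_{\delta,t}$. The Poincar\'e inequality and the lower density bound give
\[
\int_{O_i}|u-u_i|\,d\mathcal H^m\le C\Delta_{\delta,U}(t).
\]
Integrating over $O_i\cap O_{i+1}$ yields $|u_{i+1}-u_i|\le C\Delta_{\delta,U}(t)$. Since $u_0=0$ and $u_q=t$, summation gives $t\le C\Delta_{\delta,U}(t)$.
\end{proof}

The sets $\Com$ and $U$ may be chosen after $g$. In particular, no escape component has a growth exponent below one at any positive energy. The Lipschitz hypothesis in (iii) is automatic for a norm. For a norm budget and a connected manifold with density bounded above and below, the increment is therefore $\pi_\delta(\M)t+o(t)$, with $0<\pi_\delta(\M)<\infty$, at every energy strictly between the extreme values of $\phi_g$.

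\section{Optimality of the Order}
\label{sec:sharp}

For $m\ge5$, Theorem~\ref{thm:main} gives every order in Definition~\ref{def:order}. For $m\le4$ and similarities, it gives every order below $m/2$. The order $m/2$ itself fails. In even dimensions a single saddle point is enough. In odd dimensions we use increasingly flat minima at many scales, in the manner of the Venetian blind constructions of projection theory.

\begin{theorem}[Failure at the critical order]
\label{thm:sharp}
Let $1\le m\le4$ and $n>m$. There are a compact smooth $m$-dimensional submanifold of $\R^n$, a probability measure with smooth density on it, and a pair $(K,B)$ such that $F_g$ fails the increment law of order $m/2$ for almost every $g$ in a neighborhood of the identity. This holds both for rigid motions and for similarities. If $m\in\{2,4\}$, then $K$ can be a hyperplane and $B$ the Euclidean unit ball.
\end{theorem}

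\begin{proof}
Write points of $\R^n$ as $z=(x,z',z_n)$, with $x\in\R^m$ and $z'\in\R^{n-m-1}$. In both constructions, $\mu$ is the image of $w(x)\,dx$ under $x\mapsto(x,0,q(x))$, where $q$ is smooth and $w\in C_c^\infty(\R^m)$ is a probability density. Its support lies on a compact smooth manifold. Indeed, take a closed hypersurface of $\R^{m+1}$ with a large flat piece in $\{z_n=0\}$, and apply $(x,z_n)\mapsto(x,z_n+q(x))$.

\emph{Even dimensions.}
Write $x=(y,u)\in\R^{m-1}\times\R$ and take $q(x)=|y|^2-u^2$. Let $w$ be supported in the unit ball, with $w(0)>0$. Let $K=\{z_n=-3\}$, and let $B$ be the Euclidean unit ball. For $g$ near the identity, completing the square gives
\[
\phi_g=c_0+c_1\,q(x-x_g)
\]
on the support of $\mu$, with $c_0,c_1>0$ and $w(x_g)>0$. Set
\[
G(\tau):=F_g(c_0+c_1\tau),\qquad
W(r,u):=\int_{\mathbb S^{m-2}}w\bigl(x_g+(r\theta,u)\bigr)\,d\mathcal H^{m-2}(\theta).
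\]
The function $W$ is smooth, nonnegative, and compactly supported, and $W(0,0)>0$. For $\tau>0$,
\[
G(\tau)=\int_\R\int_0^{\sqrt{\tau+u^2}}r^{m-2}W(r,u)\,dr\,du .
\]
With $r=\sqrt{\tau+u^2}$, differentiation gives
\[
G'(\tau)=\frac12\int_\R\frac{W(r,u)}r\,du\quad(m=2),\qquad
G''(\tau)=\frac14\int_\R\Bigl(\frac{W(r,u)}r+\partial_rW(r,u)\Bigr)du\quad(m=4).
\]
Both expressions tend to $+\infty$ as $\tau\downarrow0$. The first contradicts the law of order one. The second contradicts the law of order two, by Lemma~\ref{lem:basic}(ii).

\emph{Odd dimensions.}
Let $Q=[-1,1]^m$. Take $q=0$ and $w>0$ on $2Q$. Let $B$ be the segment $[-e_n,e_n]$, and let $K=\{z_n=h(x)-3\}$, where $h$ is a continuous function with $|h|\le1$ constructed below.

Choose a small bounded neighborhood $\mathcal U$ of the identity. For $g\in\mathcal U$, the plane carrying $\mu_g$ is a graph over the $x$ coordinates, on which $z_n=c_g+p_g\cdot x$. The projection of $\mu_g$ to these coordinates has a density $w_g\in C_c^\infty(\R^m)$. We may assume that $p_g\in Q$, that $|z_n|\le1$ on $\supp\mu_g$, and that $w_g\ge w_*>0$ on $Q$. The vulnerable mass is then
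\[
F_g^h(\delta):=\int\mathbf 1_{\{3+c_g+p_g\cdot x-h(x)\le\delta\}}\,w_g(x)\,dx ,
\]
and all escape energies on the support lie in $[1,5]$. Rotations in the $(e_i,e_n)$ planes, $1\le i\le m$, show that $g\mapsto p_g$ is a submersion at the identity. After shrinking $\mathcal U$, preimages of null sets under this map are null.

Choose cubes $P_k=p_k+\varepsilon_kQ$, with $\varepsilon_k\to0$, that cover each point of $Q$ infinitely often. Put
\[
L_k:=\tfrac12\,w_*\,\upsilon_m\,(2\varepsilon_k)^{-m/2},
\]
where $\upsilon_m$ is the volume of the unit ball of $\R^m$. Starting from $h_0=0$ and $\tau_0=1$, we construct $h_k\in C_c^\infty(\operatorname{int}Q)$ and $\tau_k>0$ such that
\begin{equation}\label{eq:tolerance}
\|h_k-h_{k-1}\|_\infty\le\tau_{k-1}/2,\qquad\tau_k\le\tau_{k-1}/2 .
\end{equation}

Divide $Q$ into congruent cubes $x_i+rQ$. Fix $b_0\in C_c^\infty(\operatorname{int}Q)$ with $0\le b_0\le1$ and $b_0=1$ on $Q/2$. Define
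\begin{align*}
q_i(x)&:=h_{k-1}(x_i)+(p_k+\varepsilon_kx_i)\cdot(x-x_i)-2\varepsilon_k|x-x_i|^2,\\
h_k(x)&:=h_{k-1}(x)+\sum_ib_0\Bigl(\frac{x-x_i}r\Bigr)\bigl(q_i(x)-h_{k-1}(x)\bigr).
\end{align*}
Then $\|h_k-h_{k-1}\|_\infty=O(r)$, so the first condition in \eqref{eq:tolerance} holds for small $r$. Given $p\in P_k$, write $p=p_k+\varepsilon_kx'$ with $x'\in x_i+rQ$. Set $x_*:=x_i-(x'-x_i)/4$, which lies in $x_i+rQ/4$. Near $x_*$,
\begin{equation}\label{eq:minimum}
p\cdot x-h_k(x)=p\cdot x_*-h_k(x_*)+2\varepsilon_k|x-x_*|^2 .
\end{equation}

For almost every $p$, the function $p\cdot x-h_k(x)$ has finitely many critical points, and their values are distinct. Indeed, by Sard's theorem almost every $p$ is a nonzero regular value of $\nabla h_k$. Near such a $p$, the critical points form finitely many disjoint smooth branches $x^{(l)}(p)$. The $l$-th critical value has gradient $x^{(l)}(p)$ as a function of $p$. The difference of two critical values thus has nonzero gradient and vanishes only on a null set.

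Fix $g\in\mathcal U$ such that $p_g\in P_k$ has this property, and write $F:=F_g^{h_k}$. This function is continuous. Let $\delta_*$ be the escape energy at $x_*$. Use a smooth cutoff to split $w_g$ into a part supported where \eqref{eq:minimum} holds and a part vanishing near $x_*$. The support of the second part contains no critical point of energy $\delta_*$, so its contribution to $F$ is smooth near $\delta_*$. Its second difference is $O(t^2)=o(t^{m/2})$. The first part is computed from \eqref{eq:minimum}, and we obtain
\[
\lim_{t\downarrow0}\frac{F(\delta_*+t)-2F(\delta_*)+F(\delta_*-t)}{t^{m/2}}
=w_g(x_*)\,\upsilon_m\,(2\varepsilon_k)^{-m/2}\ge2L_k .
\]
By continuity, there are rational numbers $\delta\in(1/2,6)$ and $t\in(0,1/4)$ such that, for all small $\tau>0$,
\begin{equation}\label{eq:robust}
F(\delta+t-\tau)-2F(\delta+\tau)+F(\delta-t-\tau)>L_kt^{m/2}.
\end{equation}
For fixed $\tau$, the set of $g$ admitting such a rational pair is measurable, and it increases as $\tau$ decreases. We may therefore choose $\tau_k\le\tau_{k-1}/2$ so that, with $\tau=\tau_k$, it contains all $g\in\mathcal U$ with $p_g\in P_k$, apart from a set of measure at most $2^{-k}$. This completes the induction.

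Let $h:=\lim_kh_k$. By \eqref{eq:tolerance}, $|h|\le1$ and $\|h-h_k\|_\infty\le\tau_k$. Hence
\[
F_g^{h_k}(\delta-\tau_k)\le F_g^h(\delta)\le F_g^{h_k}(\delta+\tau_k).
\]
Whenever \eqref{eq:robust} holds with $\tau=\tau_k$, the second difference of $F_g^h$ at $(\delta,t)$ exceeds $L_kt^{m/2}$. By the Borel--Cantelli lemma, this happens for infinitely many $k$, for almost every $g\in\mathcal U$. Since $L_k\to\infty$, Lemma~\ref{lem:basic}(ii) gives $\Inc_{m/2}(F_g^h;[1/4,7])=\infty$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} give an exact criterion. Fix $1\le m<n$ and $\gamma\in(0,2]$. The law of order $\gamma$ holds for almost every similarity, for every $(K,B)$ and every bounded density on a compact $C^1$ manifold of dimension $m$, if and only if
\[
\gamma<m/2 .
\]
The same criterion holds for rigid motions when $n\ge2m+1$ or $m\ge5$. For rigid motions in every ambient dimension, order one holds in this generality exactly when $m\ge3$, and order two exactly when $m\ge5$.

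\begin{remark}[The concave part is needed]
\label{rem:corner}
Let $K=\{|z_n|=1\}$, and let $B$ be the Euclidean unit ball. Place a uniformly weighted $m$-sphere inside the slab $\{|z_n|<1\}$ so that it crosses $\{z_n=0\}$ transversally. Then $(F_g)'_-(1)>0=(F_g)'_+(1)$, and this persists on an open set of placements. Thus $\mathcal E$ cannot be omitted from Theorem~\ref{thm:main}, and the uniform upper error bound in Lemma~\ref{lem:basic}(iii) has no uniform lower counterpart.
\end{remark}

\section{Learning-Theoretic Consequences}
\label{sec:learning}

\subsection{Robustness Curves of Learned Models}

For a classifier with margin function $f$, take $K$ to be the boundary of $\{f>0\}$. No condition on the architecture or the smoothness of $f$ is needed. The admissible sets $B$ include all $\ell_p$ balls with $1\le p\le\infty$, their sections by a fixed patch of coordinates, and their one-sided versions.

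\emph{Placement as a change of the first layer.}
For the Euclidean budget and a rigid motion $g$, the field $\phi_g$ is the escape energy of the model $f\circ g$ on the unmoved data. If the first layer is a general affine map, this is a change of its weights and biases. Thus, for data of dimension at least three, every such network has arbitrarily small first-layer perturbations that satisfy Corollary~\ref{cor:component}. If $|\widehat\mu(\xi)|\le C(1+|\xi|)^{-s/2}$, one may take $\mathbb P$ to be the point mass at the identity. Theorem~\ref{thm:main} then concerns input shifts, which change only the biases, and this reading is valid for every $B$.

\emph{Sensitivity to the budget.}
Let $m\ge3$, and draw $g$ uniformly from a fixed bounded neighborhood of the identity among rigid motions. By Theorem~\ref{thm:main}(i) and Chebyshev's inequality, with probability at least $1-CL^{-2}$,
\[
F_g(\delta+t)-F_g(\delta)\le Lt\qquad\text{for all }[\delta,\delta+t]\subset I.
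\]
The constant $C$ is the same for all classifiers. The classifier must be fixed before $g$ is drawn, but the budget may be chosen afterward.

\subsection{Relation to Earlier Work}

\emph{Escape geometry.}
The escape-energy field, its thin shells, and the componentwise formulation are taken from \citet{huang}. That paper allows general subadditive gauges and path families at a fixed position. Proposition~\ref{prop:collapse} applies in that full generality. The results at every energy concern convex budgets and almost every position.

\emph{Volume of parallel sets.}
\citet{kneser} and \citet{stacho} established the basic concavity and differentiability properties for Lebesgue measure. Formulas for the derivatives and extensions to general convex bodies appear in \citet{hlw}, \citet{clv}, \citet{hugsantilli}, and \citet{frys}. The decomposition into star-shaped cells and rays in Proposition~\ref{prop:ray} belongs to this tradition. \citet{ratajwinter} prove weak continuity of the parallel surface measures at radii of differentiability. The comparison of derivative jumps used for Theorem~\ref{thm:main}(iii) follows their Remark~2.2. \citet{jog} bounds Gaussian surface areas of parallel sets and applies the bounds to robust risk. These works measure the parallel sets by Lebesgue measure or by an ambient density. Contact distributions of stationary random sets, studied by \citet{hbg}, are averaged over position. Theorem~\ref{thm:main} treats a singular measure at an individual position.

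\emph{Projections and Fourier averages.}
When $K$ is a hyperplane or a point and the budget is Euclidean, $F_g$ is governed by a projection or a pinned distance measure of $\mu$. The threshold two for generic continuity of their densities is classical \citep{falconer,peresschlag}, and Peres and Schlag also obtain Sobolev regularity and bounds on exceptional parameters. Their method requires maps that depend smoothly on the parameter. For a general closed set, $g\mapsto\Phi(gx)$ need not be differentiable or even continuous, and Remark~\ref{rem:corner} shows that the density can have persistent jumps. The use of spherical Fourier averages over rigid motions goes back to \citet{mattila87}. \citet{cps} recently proved Sobolev estimates on the motion and similarity groups for the average of one fixed function over $\mu_g$. Trading a derivative in the radius against Fourier decay is the idea behind the spherical maximal theorem of \citet{stein}. The step added here is to express the energy derivatives of an arbitrary escape field as integrals over nested sets against measures of controlled growth. This makes a maximal estimate available uniformly in $K$. We know of no earlier increment law at every radius for singular measures and arbitrary closed sets.

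\section{Concluding Remarks}
\label{sec:end}

In almost every position, the intrinsic dimension of the data controls how abruptly vulnerable mass can grow, whatever the decision boundary. Three dimensions give a finite growth rate at every positive budget, and five give semiconcavity. Some questions remain. For rigid motions with $m\le4$ and $n\le2m$, the orders $s_*/2\le\gamma<m/2$ are not decided here. We do not claim that the dimension bound in Theorem~\ref{thm:main}(ii) is optimal, and the constants depend on the ambient dimension. An increment law at every energy for budgets that vary with the input would require a replacement for the straight rays used in Proposition~\ref{prop:ray}.

\end{document}
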